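# On the Cost of Statistics-Based Synthetic Data Generation under Pure and High-Order Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistics-based generator reduces a dataset to its mean vector and covariance matrix and then samples a synthetic record. For $n$ records in $[-1,1]^d$ whose covariance has eigenvalues at least $\sigma$, Miura et al. proved that Gaussian sampling is Rényi differentially private up to an order proportional to $n/\tau$, where $\tau=4d/\sigma$. We ask what the best generator achieves beyond this order, and whether the reduction to statistics itself costs privacy. We show that Student's $t$ sampling reproduces both moments and satisfies pure differential privacy with $\varepsilon=O(d\tau/n)$. For large $d$, $\sigma\le1/9$ and $n\ge\max\{\tau,d\log^4d\}$, this is optimal up to a constant among statistics-based generators that reproduce the moments. Under a mild fourth-moment condition, the same lower bound holds at every Rényi order above a constant multiple of $n/\tau$. It already holds when all eigenvalues lie in $[\sigma,3\sigma]$. On those datasets, we construct a generator that reads the individual records, reproduces both moments exactly, and has $\varepsilon=O(\tau\log^3\tau/n)$. All results concern one output record in $\mathbb R^d$, and the last generator is not claimed to be efficient.

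## 1 Introduction

Organizations that hold medical or financial records often share a synthetic table in place of the real one. A common design has two stages: compute some statistics of the data, and then sample from a model with those statistics. The first stage looks harmless for privacy, because it only discards information.

Miura et al. [16] analyzed the basic instance of this design, which samples from the Gaussian with the empirical mean and covariance. They showed that the sampling alone gives Rényi differential privacy. With $\tau=4d/\sigma$, their bound for one record is $O(\alpha\tau^2/n^2)$ for orders $\alpha$ between $2$ and a small multiple of $n/\tau$. It ceases to apply at an order proportional to $n/\tau$.

One might hope to remove this cutoff by sampling from a better distribution. This leads to our question: **among all generators that reproduce the mean and covariance, which is the most private, and can it work from those two statistics alone?** We obtain three answers.

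1. Student's $t$ sampling satisfies pure differential privacy with $\varepsilon=O(d\tau/n)$. If only a bound on Mahalanobis distances is assumed, no generator does substantially better, and we give nearly matching constants (Theorem 3.1).
2. On the datasets of [16], every statistics-based generator that reproduces the moments, even approximately, has $\varepsilon=\Omega(d\tau/n)$. This holds for large $d$, $\sigma\le1/9$ and $n\ge\max\{\tau,d\log^4d\}$. Under a mild tail condition it holds at all Rényi orders above a constant multiple of $n/\tau$ (Theorem 3.2).
3. When the eigenvalues of the covariance are within a constant factor of $\sigma$, a generator that reads the records reproduces both moments exactly with $\varepsilon=O(\tau\log^3\tau/n)$ (Theorem 3.3).

Thus, for constant $\sigma\le1/9$ and well-conditioned data, passing through the statistics costs a factor $d$ in $\varepsilon$, up to logarithms. This happens although the only utility requirement concerns those same statistics.

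The reason is that a statistics-based generator must treat all datasets with the same moments alike. For a given output, some of these datasets contain records aligned with it, and such records have a large effect on its probability. A generator that reads the records can cap each record's effect. The cap is rarely active, because a typical output is nearly orthogonal to the records actually present.

## 2 Preliminaries

This section fixes the notation and collects the known facts that we use.

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_F$ for the Frobenius norm. The restriction of $x$ to a set $I$ of coordinates is $x_I$. Constants in $O(\cdot)$ are absolute.

A dataset is $D=(x_1,\dots,x_n)$ with $x_i\in[-1,1]^d$. We set
$$\mu_D=\frac1n\sum_i x_i,\qquad \Sigma_D=\frac1n\sum_i x_ix_i^\top-\mu_D\mu_D^\top ,$$
and call $D$ *centered* if $\mu_D=0$. For $\sigma>0$ and $\kappa\ge1$ we use the classes
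$$\mathcal D_+=\{D:\Sigma_D\succ0\},\quad \mathcal D_\sigma=\{D:\Sigma_D\succeq\sigma I\},\quad \mathcal D_{\sigma,\kappa}=\{D:\sigma I\preceq\Sigma_D\preceq\kappa\sigma I\}.$$
As in [16], $\tau=4d/\sigma$. The squared Mahalanobis distance is $\Delta_D(x)=(x-\mu_D)^\top\Sigma_D^{-1}(x-\mu_D)$.

### 2.2 Differential Privacy

**Definition 2.1 (Neighbors).** Datasets $D,D'$ are *neighbors* if $D'$ arises by replacing one record $x$ of $D$ by a record $x'$. Neighbors in $\mathcal D_+$ are *$\rho$-neighbors* if $\Delta_D(x')\le\rho$ and $\Delta_{D'}(x)\le\rho$.

This is the bounded condition of [16]. Neighbors in $\mathcal D_\sigma$ are always $\tau$-neighbors.

**Definition 2.2 ([8, 15]).** A mechanism $\mathcal M$ is *$\varepsilon$-DP* on a class if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all events $E$ and all neighbors in the class. It is *$(\alpha,\varepsilon)$-RDP* on the class if the Rényi divergence of order $\alpha$ between these two laws is always at most $\varepsilon$.

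We use composition and post-processing freely. An $\varepsilon$-DP mechanism is $(\alpha,\min\{\varepsilon,\alpha\varepsilon^2/2\})$-RDP for every $\alpha>1$ [4].

**Proposition 2.3 (Probability preservation [15]).** If $\mathcal M$ is $(\alpha,\varepsilon)$-RDP and $\phi$ takes values in $[0,1]$, then for neighbors $D,D'$,
$$\mathbb E\phi(\mathcal M(D))\le\big(e^\varepsilon\,\mathbb E\phi(\mathcal M(D'))\big)^{1-1/\alpha}.$$

### 2.3 Generators that Match the Mean Vector and Covariance Matrix

**Definition 2.4.** A *generator* maps $D$ to a random vector $z\in\mathbb R^d$. It is *moment-matching* if $z$ has mean $\mu_D$ and covariance $\Sigma_D$. It is *statistics-based* if the law of $z$ is a measurable function of $(\mu_D,\Sigma_D)$.

A statistics-based generator may add noise to the statistics and may use unlimited computation. We allow outputs outside the cube because exact matching inside it is incompatible with privacy. Indeed, a dataset of vertices forces the output to be a vertex, while a neighbor containing an interior point forces other outputs to occur.

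For $\nu>2$, let $\mathcal T_\nu(\mu,\Sigma)$ be the Student distribution with mean $\mu$ and covariance $\Sigma$. Up to a constant depending on $\nu$ and $d$, its density is
$$(\det\Sigma)^{-1/2}\big(\nu-2+(z-\mu)^\top\Sigma^{-1}(z-\mu)\big)^{-(\nu+d)/2}.\tag{1}$$
For $\nu\ge5$ it satisfies $\mathbb E|z-\mu|^4\le9(\operatorname{tr}\Sigma)^2$. The generator $\mathcal M_\nu$ samples from $\mathcal T_\nu(\mu_D,\Sigma_D)$.

### 2.4 Properties of Random Matrices

**Proposition 2.5 ([7]).** Let $G$ be a $p\times q$ matrix of independent standard normals, with $p\ge q$. Each of the events $s_{\max}(G)>\sqrt p+\sqrt q+t$ and $s_{\min}(G)<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

**Proposition 2.6 ([20, Theorem 5.6.1]).** Let $d\ge2$ and $N\ge d\log d$. Let $x_1,\dots,x_N$ be i.i.d. in $\{\pm1\}^d$, with $B=\mathbb Ex_1x_1^\top$ and $\|B\|\le2$. Then
$$\mathbb E\Big\|\frac1N\sum_jx_jx_j^\top-B\Big\|=O\big(\sqrt{d\log d/N}\big).$$

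Let $d'$ be the power of two in $[d,2d)$. Taking $d$ rows of a Hadamard matrix of order $d'$ gives vectors $\chi_1,\dots,\chi_{d'}\in\{\pm1\}^d$ with $\frac1{d'}\sum_l\chi_l\chi_l^\top=I$.

## 3 Main Theorems

We first assume only a bound on Mahalanobis distances.

**Theorem 3.1.**

(a) Let $\nu\ge3$. On $\rho$-neighbors, $\mathcal M_\nu$ is $\varepsilon$-DP with
$$\varepsilon=\frac{d+\nu+1}{2}\log\Big(1+\frac{\rho+1}{n}\Big).$$
In particular, this holds on $\mathcal D_\sigma$ with $\rho=\tau$.

(b) Let $n\ge4d$ and $13\le\rho\le n$. Every moment-matching generator on $\mathcal D_+$ that is $\varepsilon$-DP on all $\rho$-neighbors, whether statistics-based or not, has
$$\varepsilon\ge\frac{d+1}{2}\log\Big(1+\frac{\rho-5}{n}\Big).$$

Part (b) uses arbitrarily ill-conditioned datasets, so it says nothing about $\mathcal D_\sigma$. The next theorem shows that statistics-based generators gain at most a constant from good conditioning.

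**Theorem 3.2.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $\sigma\le1/9$ and $n\ge\max\{\tau,d\log^4d\}$. Let $\mathcal M$ be a statistics-based generator on $\mathcal D_{\sigma,3}$ such that
$$\|\mathbb Ezz^\top-\Sigma_D\|\le c\sigma\quad\text{for all centered }D.\tag{2}$$
Suppose that one of the following holds:

(i) $\mathcal M$ is $\varepsilon$-DP;

(ii) $\mathcal M$ is $(\alpha,\varepsilon)$-RDP for some $\alpha\ge Cn/\tau$, and $\mathbb E|z|^4\le e^d(\operatorname{tr}\Sigma_D)^2$ for all centered $D$.

Then $\varepsilon\ge c\,d\tau/n$.

When $n/\tau$ is large, the Gaussian has $\varepsilon=O(\tau/n)$ at an order that is a small multiple of $n/\tau$ [16]. Among statistics-based generators with the accuracy and tail conditions above, the best $\varepsilon$ therefore grows by a factor $\Omega(d)$ while the order grows by a constant factor. Access to the records removes this jump, up to logarithms.

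**Theorem 3.3.** On every nonempty class $\mathcal D_{\sigma,\kappa}$ there is a moment-matching generator that is $\varepsilon$-DP with
$$\varepsilon=O\big(\kappa^3\tau\log^3\tau/n\big).$$
For $d\ge3$ it also satisfies $\mathbb E|z-\mu_D|^4=O(\kappa^2(\operatorname{tr}\Sigma_D)^2)$.

**Corollary 3.4.** Let $d,\sigma,n$ be as in Theorem 3.2, and consider the infimum of $\varepsilon$ over $\varepsilon$-DP moment-matching generators. Over statistics-based generators it is $\Theta(d\tau/n)$, on both $\mathcal D_\sigma$ and $\mathcal D_{\sigma,3}$. Over all generators on $\mathcal D_{\sigma,3}$ it lies between $\tau/(8n)$ and $O(\tau\log^3\tau/n)$.

*Proof.* Only the bound $\tau/(8n)$ remains to be shown. Let $q=\lfloor(n-1)/(2d')\rfloor$. Take $q$ copies of each pair $\pm\sqrt{\sigma n/(2qd')}\,\chi_l$, and fill up with zero records. The entries have modulus at most $\sqrt{2\sigma}$, and the dataset is centered with covariance $\sigma I$.

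Replace one zero record by the all-ones vector $\mathbf 1$. The result lies in $\mathcal D_{\sigma,3}$, and $\mathbb E(\mathbf 1^\top z)^2$ rises from $\sigma d$ to $\sigma d+d^2/n$. Hence $\varepsilon\ge\log(1+\tau/(4n))\ge\tau/(8n)$. ∎

## 4 Proof of Theorem 3.1

Part (a) follows from a rank-one update, and part (b) from a packing argument. Symbols introduced in Sections 4–6 are local to their section.

*Proof of (a).* Put $\tilde x=(1,x)$ and $M=\frac1n\sum_i\tilde x_i\tilde x_i^\top$. Then $\det M=\det\Sigma_D$ and $\tilde z^\top M^{-1}\tilde z=1+\Delta_D(z)$. So (1) becomes
$$(\det M)^{-1/2}\big(\nu-3+\tilde z^\top M^{-1}\tilde z\big)^{-(\nu+d)/2}.$$
Let $M'$ correspond to a $\rho$-neighbor, and let $\ell=(\rho+1)/n$. Then
$$M'\preceq M+\tfrac1n\tilde x'\tilde x'^\top\preceq(1+\ell)M,\qquad \det M\le\det\big(M'+\tfrac1n\tilde x\tilde x^\top\big)\le(1+\ell)\det M'.$$
Since $\nu\ge3$, the density for $D'$ is at most $(1+\ell)^{(\nu+d+1)/2}$ times the density for $D$. ∎

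*Proof of (b).* Put $N=n-2d\ge n/2$ and $\theta=(1+(\rho-5)/n)^{1/2}$. For a small $\xi>0$, set $\xi_j=\xi(-\theta)^j$ for $j\ge1$ and $\xi_j=0$ for $j\le0$. For a unit vector $v$, let $D_j^v$ consist of $\pm e_1,\dots,\pm e_d$ and the records $\xi_iv$ with $j-N<i\le j$. The dataset $D_0=D_0^v$ does not depend on $v$.

For each fixed $k$, one common rescaling puts all $D_j^v$ with $j\le k$ into the cube. It preserves Mahalanobis distances, and we undo it on the output. We may therefore ignore the cube.

The mean of $D_j^v$ is $m_jv$ and its covariance is $\frac2nI+(q_j-m_j^2)vv^\top$. Here $m_j=\frac1n\sum\xi_i$ and $q_j=\frac1n\sum\xi_i^2$, with sums over $j-N<i\le j$. Consecutive datasets are $\rho$-neighbors provided that
$$\frac{(t-m_j)^2}{2/n+q_j-m_j^2}\le\rho\qquad\text{whenever }|t|\le|\xi_{j+1}|.\tag{3}$$
For $j<N$, this holds if $\xi$ is small enough. For $j\ge N$, the alternating signs give $|m_j|\le|\xi_{j+1}|/n$, and
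$$q_j=\xi_{j+1}^2\,\frac{1-\theta^{-2N}}{\rho-5},\qquad\theta^{2N}\ge2^{(\rho-5)/2}\ge\rho .$$
Hence
$$\frac{\rho(q_j-m_j^2)}{\xi_{j+1}^2}\ge\frac{\rho-1}{\rho-5}-\frac1n\ge1+\frac3n\ge\Big(1+\frac1n\Big)^2,$$
which proves (3).

Let $z_\perp$ be the component of $z$ orthogonal to $v$, and let
$$f_v(z)=\max\{0,(v^\top z)^2-q_k|z_\perp|^2\}.$$
Under $D_k^v$, moment matching gives $\mathbb E(v^\top z)^2\ge q_k$ and $\mathbb E|z_\perp|^2\le1/2$. So $\mathbb Ef_v\ge q_k/2$. Applying privacy $k$ times gives $\mathbb Ef_v\ge e^{-k\varepsilon}q_k/2$ under $D_0$.

Now average over uniform $v$. For fixed $z$ we have $f_v(z)\le|z|^2$, and $f_v(z)=0$ unless $v$ is within angle $q_k^{-1/2}$ of $\pm z$. This has probability at most $C_dq_k^{-(d-1)/2}$, where $C_d$ depends only on $d$. Since $\mathbb E|z|^2\le1/2$ under $D_0$, we obtain
$$C_de^{k\varepsilon}\ge q_k^{(d+1)/2}\ge(\xi^2\theta^{2k}/n)^{(d+1)/2}.$$
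Letting $k\to\infty$ gives $\varepsilon\ge(d+1)\log\theta$. ∎

## 5 Proof of Theorem 3.2

Let $m=\lfloor d/2\rfloor$ and $\eta=1/100$. For an $m\times m$ matrix $H$, set
$$\Sigma_H=2\sigma I+2\sigma\eta\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$
If $d$ is odd, block matrices and block vectors are padded with zeros.

The proof has three steps. First, a rank-one change of $H$ with small entries can be made by replacing $O(n/\tau)$ records (Lemmas 5.1 and 5.2). Second, if $\varepsilon$ is small, such a change has a limited effect on the output (Lemma 5.4). This restricts how the output can correlate with a random $H$ (Lemma 5.5). Third, these restrictions contradict (2).

**Lemma 5.1 (Realization).** Let $A=2\sigma I+E$ be symmetric, with $\|E\|\le\sigma/3$ and $|E_{ij}|\le\sigma d^{-2/5}$. For large $d$, there are at most $n/2$ points of the cube, occurring in opposite pairs, with $\frac1n\sum xx^\top=A$.

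*Proof.* Let $E_0$ be the off-diagonal part of $E$. Let $x$ be the vector of signs of a sample from $\mathcal N(0,I+\frac{\pi}{4\sigma}E_0)$. The signs of two standard normals with correlation $t$ have correlation $\frac2\pi\arcsin t=\frac2\pi t+O(|t|^3)$. Hence
$$\|2\sigma\mathbb Exx^\top-A\|=O(\sigma d^{-1/5}).$$

Let $N=\lfloor n/8\rfloor$. By Proposition 2.6, there are sign vectors $x_1,\dots,x_N$ such that $\hat B=\frac1N\sum_jx_jx_j^\top$ satisfies $\|2\sigma\hat B-A\|=O(\sigma\log^{-3/2}d)$. Put $\beta=\log^{-5/4}d$. For large $d$, the remainder $R=A-2\sigma(1-\beta)\hat B$ satisfies $0\preceq R\preceq3\beta\sigma I$. The $2N$ points $\pm\sqrt{(1-\beta)\sigma n/N}\,x_j$ contribute $A-R$. They lie in the cube because $\sigma\le1/9$ and $n/N\le9$.

To produce $R$, let $r_l=R^{1/2}\Xi\chi_l$, where $\Xi$ is diagonal with independent random signs. Then $\frac1{d'}\sum_lr_lr_l^\top=R$. By Hoeffding's inequality, some $\Xi$ makes every entry of every $r_l$ at most $O(\sqrt{\beta\log d})=o(1)$ in modulus. Take $q=\lfloor n/(8d')\rfloor$ copies of each pair $\pm\sqrt{n/(2qd')}\,r_l$. These are at most $n/4$ points of the cube, and they contribute $R$. ∎

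**Lemma 5.2 (Short paths).** Fix $K\ge1$, and let $d$ be large in terms of $K$. Suppose that $\|H\|\le3$, $|H_{ij}|\le m^{-2/5}$ and $H'=H+ab^\top$, where
$$|a|^2+|b|^2\le26,\qquad\|a\|_\infty,\|b\|_\infty\le K/\sqrt m .$$
Then there is a chain of neighbors $D_0,\dots,D_k$ in $\mathcal D_{\sigma,3}$, with $k\le14K^2n/\tau$, whose endpoints are centered and have covariances $\Sigma_H$ and $\Sigma_{H'}$.

*Proof.* With $f_\pm=(a,\pm b)$ we have
$$A:=\Sigma_H-\sigma\eta f_-f_-^\top=\Sigma_{H'}-\sigma\eta f_+f_+^\top .$$
Here $\|A-2\sigma I\|\le32\sigma\eta$, and $A$ satisfies the hypotheses of Lemma 5.1. Let $k$ be the least even integer with $k\ge K^2\sigma n/m$. Since $n\ge\tau$, we have $k\le14K^2n/\tau\le n/2$.

Let $D_0$ consist of the points realizing $A$, of $k/2$ pairs $\pm\sqrt{\sigma\eta n/k}\,f_-$, and of zero records. Replace $f_-$ by $f_+$ one record at a time, finishing each pair before starting the next. All records lie in the cube. Every intermediate second-moment matrix is within $32\sigma\eta$ of $2\sigma I$, and every intermediate mean has squared norm at most $104\sigma\eta/(nk)\le\sigma\eta$. So the chain stays in $\mathcal D_{\sigma,3}$. ∎

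Fix a small absolute constant $\delta>0$, to be determined at the end. Constants in $O(\cdot)$ do not depend on $\delta$, and $d$ is large in terms of $\delta$. From now on, $H$ has independent $\mathcal N(0,1/m)$ entries.

**Lemma 5.3 (Good matrices).** There is $\gamma\in(0,\delta]$, depending only on $\delta$, such that the following hold together with probability at least $1/2$:

- $\|H\|\le3$, $|H_{ij}|\le m^{-2/5}$ for all $i,j$, and $|\|H\|_F^2-m|\le\delta m$;
- for every $s$ with at most $\gamma m$ nonzero entries and every $I$ with $|I|\le2\gamma m$, we have $|Hs|^2\ge(1-\delta)|s|^2$ and $|(Hs)_I|\le\delta|s|$, and likewise for $H^\top$.

We call such an $H$ *good*.

*Proof.* The first item holds with probability tending to one, by Proposition 2.5, Gaussian tails and the law of large numbers. For the second, apply Proposition 2.5 with $t=\delta\sqrt m/4$ to each relevant submatrix of $\sqrt mH$. There are $\exp(O(\gamma\log(1/\gamma))m)$ submatrices, so a union bound suffices for small $\gamma$. ∎

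We next discretize the output. Let $Z$ be a $\delta$-net of the unit sphere with $|Z|\le(3/\delta)^d$, and let $[z]\in Z$ be a nearest point to $z/|z|$. Put $\omega(z)=|z|^2/(2\sigma d)$. In case (ii), redefine $\omega$ to be zero wherever it exceeds $e^{2d}$. For centered inputs with covariance $\Sigma_H$, the fourth-moment condition shows that this lowers $\mathbb E\omega$ by at most $e^{-d}$.

If $\Sigma_H$ is the covariance of a centered $D\in\mathcal D_{\sigma,3}$, define
$$p_H(\zeta)=\mathbb E\big[\omega(z)\mathbf 1\{[z]=\zeta\}\big],\qquad z\sim\mathcal M(D).$$
Otherwise set $p_H=0$. *These weights do not depend on the choice of $D$. This is the only use of the assumption that $\mathcal M$ is statistics-based.*

Take $c\le\delta$. Whenever such a $D$ exists, (2) gives, for all symmetric $A$,
$$\sum_\zeta p_H(\zeta)\,\zeta^\top A\zeta=\frac{\operatorname{tr}(A\Sigma_H)}{2\sigma d}+O(\delta\|A\|).\tag{4}$$
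In particular, $\sum_\zeta p_H(\zeta)\le2$ for every $H$. By Lemma 5.2 with $a=b=0$, (4) applies to every good $H$.

**Lemma 5.4 (Comparison of weights).** Fix $K\ge1$ and $c_1>0$. Let $c$ be small and $C$ large in terms of $K,c_1,\delta$. If $\varepsilon<c\,d\tau/n$, then for $H,H'$ as in Lemma 5.2 and every $\zeta\in Z$,
$$p_H(\zeta)\le e^{c_1m/2}p_{H'}(\zeta)+e^{-d}/|Z|.$$

*Proof.* Along the chain, $k\varepsilon\le14K^2cd$. In case (i) we have $p_H(\zeta)\le e^{k\varepsilon}p_{H'}(\zeta)$, which suffices.

In case (ii), let $\phi(z)=e^{-2d}\omega(z)\mathbf 1\{[z]=\zeta\}\in[0,1]$ and $t_j=-\log\mathbb E\phi(\mathcal M(D_j))$. Proposition 2.3 gives $t_{j+1}\le\frac{\alpha}{\alpha-1}t_j+\varepsilon$. Therefore
$$t_k-t_0\le(\lambda-1)t_0+\lambda k\varepsilon,\qquad\lambda=\Big(\frac\alpha{\alpha-1}\Big)^k\le e^{28K^2/C}.$$
We may assume that $p_H(\zeta)\ge e^{-d}/|Z|$, so $t_0\le(3+\log(3/\delta))d$. Then $t_k-t_0\le c_1m/2$ for small $c$ and large $C$. ∎

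Let $u,v\in\mathbb R^m$ be the two blocks of $\zeta$. Let $S$ and $S'$ be the sets of coordinates where $u$ and $v$, respectively, exceed $(\gamma m)^{-1/2}$ in modulus. Both sets have at most $\gamma m$ elements. Write $u=u^s+u^f$, with $u^s$ supported on $S$ and $u^f$ on its complement. Write $v=v^s+v^f$ in the same way. Call $(H,\zeta)$ *regular* if
$$|(u^f)^\top Hv^f|\le4\delta,\qquad|(Hv)_{S^c}|^2\ge|v|^2-21\delta,\tag{5}$$
and also $|(H^\top u)_{S'^c}|^2\ge|u|^2-21\delta$.

**Lemma 5.5 (Most outputs are regular).** Let $c$ be small and $C$ large in terms of $\delta$. If $\varepsilon<c\,d\tau/n$, then for some good $H$ the irregular $\zeta$ have total $p_H$-weight at most $\delta$.

*Proof.* We bound the weight of the failures of (5). The remaining condition follows from the same argument applied to $H^\top$.

Fix $\zeta$ and put $h=Hv^s$. For good $H$ and any $I$ whose complement has at most $2\gamma m$ elements,
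$$|h|\le3,\qquad|h_I|^2\ge|v^s|^2-2\delta.\tag{6}$$
If $|v^f|\le\delta$, then $|Hv^f|\le3\delta$, and (5) follows from (6) for every good $H$. So assume that $|v^f|>\delta$.

Let $e=v^f/|v^f|$, and write
$$H=H_0+ye^\top/\sqrt m,\qquad H_0=H(I-ee^\top).$$
The vector $y$ is standard normal and independent of $H_0$. Also $h=H_0v^s$, since $v^s\perp e$.

Choose $T$ so that $9/T^2\le\gamma\delta^2$ and a standard normal conditioned on $[-T,T]$ has variance at least $1-\delta$. Let $J=\{i:|y_i|>T\}$. Call a set of matrices with the same $(H_0,J,y_J)$ a *cell*. Conditionally on a cell, the remaining coordinates of $y$ are independent standard normals conditioned on $[-T,T]$.

Consider a cell that contains a good matrix. Then $|y_J|\le3\sqrt m$, so $|J|\le\gamma\delta^2m$ and $|u^f_J|\le\delta$. With $I=(S\cup J)^c$, (6) holds throughout the cell. Call a matrix in the cell *typical* if
$$|(u^f_I)^\top y_I|\le\delta\sqrt m,\quad|h_I^\top y_I|\le\delta\sqrt m,\quad|y_I|^2\ge(1-4\delta)m,\quad|y_{J^c}|^2\le2m.$$
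By Hoeffding's inequality, the atypical matrices have conditional probability at most $e^{-c_1m}\le1/2$, where $c_1>0$ depends only on $\delta$.

Typical matrices satisfy (5). Indeed, $|(u^f)^\top Hv^f|\le|(u^f)^\top y|/\sqrt m\le4\delta$, and
$$|(Hv)_I|^2=\big|h_I+|v^f|\,y_I/\sqrt m\big|^2\ge|v|^2-8\delta .$$

Let $H$ be good and let $H'$ be typical in the same cell. Then $H'=H+ae^\top$ with $a=(y'-y)/\sqrt m$ and $|a|\le3+\sqrt2\le5$. Lemma 5.4 applies with $K=\max\{2T,1/(\delta\sqrt\gamma)\}$. Average its inequality over the typical $H'$, integrate over the good atypical $H$, and then integrate over cells. This gives
$$\mathbb E\big[p_H(\zeta)\mathbf 1\{H\text{ is good and (5) fails}\}\big]\le2e^{-c_1m/2}\,\mathbb Ep_H(\zeta)+e^{-d}/|Z|.$$
The sum over $\zeta$ is at most $4e^{-c_1m/2}+e^{-d}$. Since $H$ is good with probability at least $1/2$, the lemma follows for large $d$. ∎

*Proof of Theorem 3.2.* Suppose that $\varepsilon<c\,d\tau/n$. Take $H$ from Lemma 5.5, and write $\langle f\rangle=\sum_\zeta p_H(\zeta)f(\zeta)$. By (4),
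$$\big\langle|Hv|^2-|v|^2\big\rangle=\frac{\|H\|_F^2-m}{d}+O(\delta)=O(\delta).$$
Together with regularity, this gives $\langle|(Hv)_S|^2\rangle=O(\delta)$. In the same way, $\langle|(H^\top u)_{S'}|^2\rangle=O(\delta)$. Now decompose
$$u^\top Hv=(u^s)^\top Hv+u^\top Hv^s-(u^s)^\top Hv^s+(u^f)^\top Hv^f .$$
By the Cauchy–Schwarz inequality, the first two terms contribute $O(\sqrt\delta)$ to $\langle u^\top Hv\rangle$. The third contributes $O(\delta)$ because $H$ is good. The fourth contributes $O(\delta)$ by regularity. On the other hand, (4) gives
$$\langle u^\top Hv\rangle=\eta\|H\|_F^2/d+O(\delta)\ge\eta/3-O(\delta).$$
Since $\eta=1/100$, this is a contradiction when $\delta$ is small enough. ∎

## 6 Proof of Theorem 3.3

We first build a private sampler whose covariance is very close to $\Sigma_D-\frac\sigma{16}I$ (Lemmas 6.1 and 6.2). A Student vector then supplies the mean and exactly the missing covariance. The missing covariance hardly depends on the data, so this last step costs little privacy.

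A nonempty class has $\sigma\le1$, so $d\le\tau$. Since $\|\Sigma_D\|\le d$, we may assume that $\kappa\le\tau$. The proof uses $\tau$ only as an upper bound on $4d/\sigma$, $d$ and $\kappa$. We may therefore assume that $\tau$ exceeds a large absolute constant.

Put $N=\lceil\tau^5\rceil$. For $Y=(y_1,\dots,y_N)$ with $|y_i|^2\le\tau$, let $S=\frac1N\sum_iy_iy_i^\top$. Call $Y$ *balanced* if $\frac12I\preceq S\preceq2\kappa I$.

**Lemma 6.1 (A sampler with capped influence).** There is a mechanism that maps $Y$ to a symmetrically distributed vector $w$ with $|w|^2\le\tau^5$ and has the following properties. Under replacement of one $y_i$, it is $\varepsilon_0$-DP with $\varepsilon_0=O(\kappa^3\tau\log^3\tau/N)$. For balanced $Y$,
$$\big\|\mathbb Eww^\top-S+\tfrac1{16}I\big\|\le\tau^{-10},\qquad\mathbb E|w|^4=O(\kappa^2d^2).$$

*Proof.* Set
$$\beta=\frac1{4\kappa},\quad r=1-\frac1{16\kappa},\quad L=\lceil240\kappa\log\tau\rceil,\quad K=\frac{\sqrt{48L}}r,\quad T=C_1\kappa^2L\tau\log\tau,$$
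where $C_1$ is a large absolute constant.

*Coefficients.* On the closed complex unit disk, consider
$$F(b)=4\kappa\,\frac{1-rb}{2-rb}-\frac1{16}-\frac{2-rb}{48L}\sum_{t<L}b^{2t}.$$
The first term has real part at least $4\kappa(1-\frac1{2-r})\ge\frac4{17}$ and modulus at most $8\kappa$. The last term has modulus at most $\frac1{16}$. Thus $\operatorname{Re}F>0$ and $|F|\le9\kappa$.

The principal square root is therefore a power series $\sqrt{F(b)}=\sum_tc_tb^t$ with real coefficients. They do not depend on $Y$. Parseval's identity gives $\sum_tc_t^2\le9\kappa$. By the Cauchy–Schwarz inequality, for $0\le b\le r$ and $j\le j'\le\infty$,
$$\Big|\sum_{j\le t<j'}c_tb^{t-j}\Big|\le\Big(\frac{9\kappa}{1-r^2}\Big)^{1/2}\le12\kappa.\tag{7}$$

*The mechanism.* Let $Q(v)=\frac1N\sum_i\min\{(y_i^\top v)^2,T\}$. Draw $g\sim\mathcal N(0,I)$ and set $w_L=0$. For $t=L-1,\dots,0$, draw $v_t$ with density proportional to
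$$\exp\Big(-\frac12|v-Kw_{t+1}|^2+\frac\beta2Q(v)\Big),\tag{8}$$
and set $w_t=c_tg+(2w_{t+1}-v_t/K)/r$. Output $w=w_0$ if $|w_0|^2\le\tau^5$, and $w=0$ otherwise. Since $Q$ is even, the law of $w$ is symmetric.

*Privacy.* Replacing one $y_i$ changes $Q$ by at most $T/N$ everywhere. So each draw from (8) is $(\beta T/N)$-DP. Composition gives $\varepsilon_0=L\beta T/N=O(\kappa^3\tau\log^3\tau/N)$.

*The process without the cap.* Let $Y$ be balanced, and consider the same process with $v^\top Sv$ in place of $Q(v)$. Put $A=(I-\beta S)^{-1}$ and $B=(2I-A)/r$. Then $(1+\frac1{8\kappa})I\preceq A\preceq2I$, and so $0\preceq B\preceq rI$. With independent standard normal vectors $\xi_t$, the process is
$$v_t=KAw_{t+1}+A^{1/2}\xi_t,\qquad w_t=c_tg+Bw_{t+1}-\frac{A^{1/2}\xi_t}{\sqrt{48L}}.$$
All these vectors are centered Gaussians, and
$$\operatorname{Cov}(w_0)=\Big(\sum_{t<L}c_tB^t\Big)^2+\frac A{48L}\sum_{t<L}B^{2t}.$$
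We have $A=2I-rB$ and $S=4\kappa(I-rB)(2I-rB)^{-1}$. Hence
$$\operatorname{Cov}(w_0)-S+\tfrac1{16}I=\Big(\sum_{t<L}c_tB^t\Big)^2-F(B).$$
By (7), this matrix has norm at most $288\kappa^2r^L\le288\tau^{-13}$. Also by (7), $\operatorname{Cov}(w_t)\preceq145\kappa^2I$ for all $t$. So each $y_i^\top v_t$ has variance $O(\kappa^2L\tau)$. For large $C_1$, all $NL$ inequalities $(y_i^\top v_t)^2\le T$ therefore hold with probability at least $1-\tau^{-20}$.

*The effect of the cap.* The cap can only lower the normalizing constant in (8). Hence, on trajectories where the cap is never active, the true density is at least the uncapped density. The two processes are thus within total variation distance $\tau^{-20}$.

In the uncapped process, Gaussian tails show that discarding outputs with $|w_0|^2>\tau^5$ changes the covariance by less than $\tau^{-20}$. Since $|w|^2\le\tau^5$, passing to the true process changes it by $O(\tau^{-15})$. This proves the covariance estimate. Similarly, $\mathbb E|w|^4\le3(2\kappa d)^2+\tau^{-10}$. ∎

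Given $D\in\mathcal D_{\sigma,\kappa}$, draw each $y_i$ independently as $(x_j-x_l)/\sqrt{2\sigma}$, where $j,l$ are independent uniform indices. Then $|y_i|^2\le\tau$ and $\mathbb Ey_iy_i^\top=\Sigma_D/\sigma$. Run the mechanism of Lemma 6.1, and define
$$R_D=\Sigma_D/\sigma-\mathbb Eww^\top,$$
where the expectation includes the choice of $Y$.

**Lemma 6.2 (Subsampling).** The map $D\mapsto w$ is $(4N\varepsilon_0/n)$-DP and satisfies $\mathbb E|w|^4=O(\kappa^2d^2)$. Moreover, $R_D\succeq\frac1{32}I$, and $\|R_D-R_{D'}\|\le1/n$ for neighbors in $\mathcal D_{\sigma,\kappa}$.

*Proof.* The laws $\pi,\pi'$ of $y_i$ under $D,D'$ are within total variation distance $2/n$. We switch from $\pi$ to $\pi'$ one coordinate at a time.

Fix an event for $w$, and let $f(y)$ be its probability when the coordinate being switched equals $y$. Then $\sup f\le e^{\varepsilon_0}\inf f$. Since $\varepsilon_0\le1$ for large $\tau$,
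$$\mathbb E_\pi f\le\Big(1+\frac2n(e^{\varepsilon_0}-1)\Big)\mathbb E_{\pi'}f\le e^{4\varepsilon_0/n}\,\mathbb E_{\pi'}f .$$
The $N$ switches give the privacy claim.

Let $\mathcal E(Y)=S-\frac1{16}I-\mathbb E[ww^\top\mid Y]$, so that $R_D=\frac1{16}I+\mathbb E\mathcal E(Y)$. We have $\|\mathcal E(Y)\|\le2\tau^5$ always, and $\|\mathcal E(Y)\|\le\tau^{-10}$ for balanced $Y$.

Suppose that one coordinate of $Y$ is fixed and the others are independent, each with law $\pi$ or $\pi'$. By Hoeffding's inequality, all entries of $S$ are within $1/(4d)$ of their expectations, except with probability $2d^2e^{-\tau/32}$. When they are, $Y$ is balanced. Thus $\mathbb E\|\mathcal E(Y)\|\le2\tau^{-10}$ in every such situation.

This gives $\|R_D-\frac1{16}I\|\le2\tau^{-10}$. Summing over the $N$ switches gives
$$\|R_D-R_{D'}\|\le N\cdot\frac2n\cdot4\tau^{-10}\le\frac1n .$$
The fourth-moment bound follows from Lemma 6.1 and the same probability estimate. ∎

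*Proof of Theorem 3.3.* Output $z=\sqrt\sigma\,w+s$, where $s\sim\mathcal T_{d+2}(\mu_D,\sigma R_D)$ is independent of $w$. Since $\mathbb Ew=0$, the mean of $z$ is $\mu_D$. By the definition of $R_D$, its covariance is exactly $\Sigma_D$. The fourth-moment claim follows from the bounds for $w$ and $s$.

It remains to bound the privacy loss of $s$. By Lemma 6.2, $R_D$ and $R_{D'}$ are within a factor $1+32/n$ of each other in the semidefinite order. Changing the covariance therefore changes the logarithm of (1) by $O(d/n)$.

For $\nu=d+2$, that logarithm is Lipschitz in the whitened variable, with constant
$$\frac{\nu+d}{2\sqrt{\nu-2}}\le2\sqrt d .$$
The whitened mean moves by at most $\sqrt{32\tau}/n$. So changing the mean costs $O(\sqrt{d\tau}/n)=O(\tau/n)$. Composition with Lemma 6.2 completes the proof. ∎

## 7 Numerical Evaluations

Theorem 3.1 has explicit constants. We evaluate it at $d=6$ and $\sigma=0.01$, the values that [16] takes from the Adult dataset, so that $\rho=\tau=2400$.

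| $n$ | $10^4$ | $10^5$ | $10^6$ | $10^7$ |
|---|---|---|---|---|
| Cutoff order in [16], bounded condition | 2.37 | 21.1 | 208.7 | 2084 |
| Pure $\varepsilon$ of $\mathcal M_3$, Theorem 3.1(a) | 1.076 | 0.1187 | 0.01200 | 0.001201 |
| Lower bound on $\mathcal D_+$, Theorem 3.1(b) | 0.751 | 0.0828 | 0.00837 | 0.000838 |

These values are for one record and add up over independent records. For large releases, the low-order bounds of [16] are much smaller. The gap in Corollary 3.4 is asymptotic in $d$, and we claim no gain from Theorem 3.3 at $d=6$.

## 8 Related Work

We compare our results with three lines of work.

### 8.1 Privacy from the Randomness of Sampling

The closest work is Miura et al. [16], from which we take the setting. Alabi et al. [1] also use Gaussian sampling as a privacy mechanism. Boedihardjo et al. [3] obtain privacy by sampling from a density on the Boolean cube fitted to low-order marginals.

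Private sampling from distributions was introduced by Raskhodnikova et al. [18] and developed for Gaussians in [10, 13, 21]. In particular, Iverson et al. [13] sample from an unknown Gaussian using $\tilde O(d)$ records under approximate differential privacy. Those works assume random inputs and ask for closeness to the population distribution. We work with fixed datasets, exact moments and pure privacy, and we compare all statistics-based generators with unrestricted ones.

### 8.2 Mechanisms that See Only a Statistic

For the worst-case error of linear queries on datasets of unrestricted size, Bhaskara et al. [2] show that one may add data-independent noise to the answers at a constant-factor cost. Recent optimal pure-DP covariance estimators [6, 9] also work by perturbing the statistic. In our normalization, they reach spectral error proportional to $\sigma$ at $\varepsilon$ of order $d\tau/n$.

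Theorem 3.2 shows that a statistics-based method pays this full price for a single record, although one record is far from an accurate estimate. Theorem 3.3 shows that, on well-conditioned data, the price is not inherent in the task.

### 8.3 Sources of the Techniques

Polynomial tails were used for pure privacy by Nissim et al. [17], and Student noise by Bun and Steinke [5]. Theorem 3.1(a) is a multivariate version of their idea. Theorem 3.1(b) is a packing argument in the style of Hardt and Talwar [12].

Splitting a vector into sparse and spread parts is standard in random matrix theory [19]. Step (8) is an exponential mechanism [14]. Its repeated use with iterates that stay nearly orthogonal to fixed vectors resembles the noisy power method [11]. The privacy part of Lemma 6.2 is the usual amplification by subsampling.

## 9 Conclusion

In the parameter range of Theorem 3.2, Student sampling is optimal up to a constant among statistics-based moment-matching generators under pure differential privacy. Under a mild tail condition, all such generators incur the same cost once the Rényi order exceeds a constant multiple of the cutoff found by Miura et al. On well-conditioned data, reading the records lowers this cost by a factor $\Omega(d/\log^3\tau)$ while keeping both moments exact.

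We do not know whether the factors $\kappa^3$ and $\log^3\tau$ in Theorem 3.3 can be removed. The construction also uses the exact value of $R_D$, and an efficient exact implementation remains open.

## References

1. D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
2. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
3. M. Boedihardjo, T. Strohmer, R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839.
4. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
5. M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019.
6. T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717.
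7. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
8. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
9. Settling pure differentially private covariance estimation. arXiv:2612.11336.
10. B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.
11. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS 2014.
12. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
13. V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. arXiv:2503.01766.
14. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
15. I. Mironov. Rényi differential privacy. CSF 2017.
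16. T. Miura, T. Shibahara, M. Kii, A. Ichikawa, J. Yamamoto, K. Chida. On Rényi differential privacy in statistics-based synthetic data generation. arXiv:2303.17849.
17. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
18. S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
19. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 2008.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.
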